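\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\rd}{\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\LID}{LID}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\supp}{supp}

\title{FLIPD Bounds Its Own Error: Local Intrinsic Dimension Estimation without a Manifold Assumption}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
FLIPD estimates the \emph{local intrinsic dimension} (LID) of a point from the score of a diffusion model. It is the sum of the ambient dimension, a trace term, and the squared norm of the normalized score. Kamkari et al.\ proved that it converges to the LID for data on an affine subspace. Later work extended this to smooth submanifolds and obtained rates there. We prove an error bound for an arbitrary probability measure on $\R^D$, in which the geometric hypotheses are replaced by a condition on quantities that FLIPD itself computes. Let $\eps$ be the upper limit of the normalized score norm as the noise vanishes, and let $d$ be the LID in the sense of local principal component analysis. At almost every point where FLIPD is bounded and $\eps$ is small in terms of that bound, the asymptotic error is at most $2\sqrt d\,\eps+\mathrm{poly}(d)\,\eps^2$. No constant depends on $D$. The coefficient $2\sqrt d$ cannot be lowered below $2\sqrt{d-2}$, and, up to a null set, the bound is zero exactly where FLIPD converges. We also prove a version at finite noise.
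\end{abstract}

\section{Introduction}\label{sec:intro}

The local intrinsic dimension $\LID(x)$ counts the directions in which a distribution on $\R^D$ spreads near a point $x$, and it is widely used to measure how complex $x$ is. Kamkari et al.\ \cite{kamkari} showed how to estimate it cheaply from a pre-trained diffusion model (DM). Let $\varrho(\cdot,\delta)$ be the density of the data after adding Gaussian noise of standard deviation $e^\delta$. Their estimator, FLIPD, evaluates $D+\frac{\partial}{\partial\delta}\log\varrho(x,\delta)$ through the score. Their main theorem concerns data on a $d$-dimensional affine subspace, with a continuous density and finite second moments. It states that, wherever the density is positive,
\begin{equation}\label{eq:old}
\lim_{\delta\to-\infty}\frac{\partial}{\partial\delta}\log\varrho(x,\delta)=d-D .
\end{equation}

Leung et al.\ \cite{leung} extended \eqref{eq:old} to smooth submanifolds, and Seo et al.\ \cite{seo} proved a rate under quantitative smoothness assumptions. These results presuppose a geometry that the user cannot observe. They are silent when the support is rough at all scales or the measure has no density on it. In such cases FLIPD may fail to converge, and one would like to know whether its value still approximates a dimension.

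We show that the answer is governed by a term already present in the formula for FLIPD, namely the squared norm of the normalized score at $x$. Suppose that FLIPD stays bounded as the noise vanishes and that this norm has a small upper limit $\eps$. Then, for any data distribution and almost every such $x$,
\[
\limsup_{\delta\to-\infty}\Big|\frac{\partial}{\partial\delta}\log\varrho(x,\delta)-(d-D)\Big|\le 2\sqrt d\,\eps+(d+2)^c\eps^2,\qquad d=\LID(x),
\]
where $c$ is an absolute constant. That the data lies close to $d$-dimensional planes is a conclusion of the theorem. In the settings of \cite{kamkari,leung} one has $\eps=0$, and the bound becomes \eqref{eq:old}.

Our contributions are: $(i)$ this error bound for arbitrary distributions (Theorem~\ref{thm:main}); $(ii)$ a version at a given point and a positive noise level (Theorem~\ref{thm:finite}); $(iii)$ the consequence, via classical results of Preiss, that the bound accounts for almost every point at which FLIPD converges (Corollary~\ref{cor:iff}); and $(iv)$ examples showing that the leading term is optimal as $d\to\infty$, and that a plateau in the FLIPD curve gives no comparable guarantee (Section~\ref{sec:examples}).

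\section{Background and Related Work}\label{sec:background}

\subsection{Diffusion Models and FLIPD}

\paragraph{The estimator} Let the data distribution $\mu$ be any Borel probability measure on $\R^D$. Consider a DM \cite{song} with transition kernel $\mathcal N(\psi(t)x_0,\sigma^2(t)I)$ and exact score $s$. Put $r=e^\delta=\sigma(t)/\psi(t)$. As shown in \cite{kamkari}, FLIPD equals
\begin{equation}\label{eq:flipd}
F(x,r):=D+\frac{\partial}{\partial\delta}\log\varrho(x,\delta)=D+\sigma^2(t)\tr(\nabla s)(\psi(t)x,t)+|m(x,r)|^2,
\end{equation}
where $m(x,r):=\sigma(t)s(\psi(t)x,t)=r\nabla\log\varrho(x,\delta)$ is the \emph{normalized score}. In the noise-prediction parameterization, $-m(x,r)$ is the noise predicted for the clean input $\psi(t)x$.

\paragraph{Posterior moments} For $y\in\R^D$ and $r>0$, let
\[
u(y,r):=\int e^{-|w-y|^2/(2r^2)}\mu(\rd w),\qquad \pi_{y,r}(\rd w):=\frac{e^{-|w-y|^2/(2r^2)}}{u(y,r)}\,\mu(\rd w).
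\]
We write $\E_{y,r}$ and $\|\cdot\|_{y,r}$ for the expectation and the $L^2$ norm when $X\sim\pi_{y,r}$. We set $W:=(X-y)/r$ and $C(y,r):=\Cov(W)$. Differentiating under the integral gives the standard identities (see \cite{efron,leung,seo})
\begin{equation}\label{eq:moments}
m=\E_{y,r}W,\qquad r\nabla m=C-I,\qquad F=r\,\partial_r\log u=\E_{y,r}|W|^2=\tr C+|m|^2 .
\end{equation}
Throughout, $|\cdot|$ is the Euclidean norm, $\|\cdot\|$ without a subscript is the operator norm, and balls $B(x,r)$ are closed.

\subsection{Local Intrinsic Dimension and Existing Guarantees}\label{sec:lid}

\paragraph{LID} Without a manifold we need a definition of LID that makes sense for every $\mu$. We use local principal component analysis \cite{fukunaga}, expressed through Gaussian versions of the $\beta$-numbers of Jones \cite{jones}:
\begin{equation}\label{eq:lid}
\beta_k(x,r):=\min_{\dim V=k}\|\dist(W,V)\|_{x,r},\qquad \LID(x):=\min\Big\{k:\limsup_{r\to0}\beta_k(x,r)<\tfrac12\Big\}.
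\end{equation}
Here $V$ ranges over linear subspaces. Thus $\LID(x)$ is the least dimension of planes that fit the data near $x$ at all small scales.

This agrees with the usual notion on manifolds. For $x\in\supp\mu$, let $\mu_{x,r}:=\mu(x+r\,\cdot)/\mu(B(x,r))$. We call $\mu$ \emph{$d$-flat at $x$} if every sequence $r_j\to0$ has a subsequence along which $\mu_{x,r_j}$ converges vaguely to a multiple of Lebesgue measure on some $d$-dimensional linear subspace. This holds if $\mu$ lives on an embedded $d$-dimensional $C^1$ submanifold and has a density that is continuous and positive at $x$. At a $d$-flat point, $\LID(x)=d$ (Corollary~\ref{cor:iff}).

\paragraph{Soundness of FLIPD} FLIPD grew out of LIDL \cite{lidl}, which rests on the estimate $\log\varrho(x,\delta)=(d-D)\delta+\mathcal O(1)$ on smooth manifolds. The limit \eqref{eq:old} is proved in \cite{kamkari} for affine subspaces, and in \cite{leung} for smooth submanifolds and separated unions of them. Seo et al.\ \cite{seo} obtain $F=d+\mathcal O(r^2)$ on regular compact manifolds with positive densities of H\"older order above two, together with minimax rates for estimating $F$. Their constants may depend on $D$, the reach, and the smoothness bounds. Yeats et al.\ \cite{yeats} relate LID and FLIPD to score-matching losses, and Martinez et al.\ \cite{martinez} prove consistency of another DM-based estimator on stratified spaces.

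\paragraph{Symmetric measures} By \eqref{eq:moments}, $m(x,r)=0$ says that $x$ is a local centre of mass. Measures with this property at all scales and all points of their support are called symmetric. Mattila and Preiss \cite{mattilacauchy,mp} studied their flatness in connection with singular integrals; see also \cite{jnt,jm}. This is the closest mathematical precedent for our work, and the qualitative case $\eps=0$ of our theorem belongs to that circle of ideas. In particular, inequality \eqref{eq:pointwise} below is a Gaussian relative of the Mattila--Preiss formula \cite[Lemma~4.2]{jnt}. Our iteration of it follows the pattern of excess decay \cite{allard}, and the step that rules out holes is in the spirit of Reifenberg \cite{reifenberg}. What is new, to our knowledge, is the quantitative bound for $\eps>0$, with its leading constant and its independence of $D$.

\section{Method}\label{sec:method}

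We reach the main theorem in three stages: an identity on affine subspaces, a bound at finite noise for a given integer $d$, and an argument that produces $d$.

\subsection{The Score Controls the Error on an Affine Subspace}\label{sec:linear}

Suppose that $\mu$ lives on a $d$-dimensional subspace $V$, and normalize so that $x=0$ and $r=1$. Let $X\sim\pi_{0,1}$, let $Z$ be an independent standard Gaussian on $V$, and put $Y=(X+Z)/2$ and $\tau=2^{-1/2}$. Completing the square shows that the law of $X$ given $Y=p$ is $\pi_{p,\tau}$. Hence
\[
\frac{F(0,1)-d}{4}=\E[Y\cdot(X-Y)]=\tau\,\E[Y\cdot m(Y,\tau)],\qquad \E|Y|^2=\frac{F(0,1)+d}{4}.
\]
If $|m(\cdot,\tau)|\le\eps$ on $V$, then Cauchy--Schwarz gives $|F-d|\le\eps\sqrt{2(F+d)}$, which is $2\sqrt d\,\eps$ to first order.

For a general $\mu$ there is no subspace $V$ to start from. Moreover, the score is controlled only at data points, and these need not fill a plane. For example, counting measure on $\Z$ has $m=0$ at every data point and every scale, while $F$ passes from $1$ to $0$ as $r$ decreases.

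\subsection{An Error Bound at Finite Noise}

Both difficulties can be overcome once FLIPD rounds to the same integer over a window of scales. We also allow the hypotheses to fail on a set of small posterior mass.

\begin{theorem}[FLIPD Soundness: Finite Noise]\label{thm:finite}
There is an absolute constant $c$ with the following property. Let $\mu$ be a probability measure on $\R^D$, let $G$ be a Borel set, and let $x\in G$, $r>0$, $\eps\in(0,1)$ and $d\in\{0,1,2,\dots\}$. Suppose that for every $\tau\in[\eps^{d+3}r,\eps^{-4}r]$,
\begin{enumerate}
\item[(a)] $|m(y,\tau)|\le\eps$ and $|F(y,\tau)-d|\le\frac12$ for all $y\in G$;
\item[(b)] $\pi_{y,\tau}(G^c)\le\eps^4$ for all $y\in G\cap B(x,r/\eps)$.
\end{enumerate}
Then
\[
|F(x,r)-d|\le2\sqrt d\,\eps+(d+2)^c\eps^2\qquad\text{and}\qquad\beta_d(x,r)\le(d+2)^c\eps .
\]
\end{theorem}
\begin{proof}See Appendix~\ref{app:finite}.\end{proof}

Condition (b) holds automatically when $G=\supp\mu$.

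\subsection{Soundness for Arbitrary Distributions}

As the noise vanishes, the assumptions on rounding and on neighbouring points can be dropped. What remains involves only two numbers attached to the query point:
\[
\Lambda(x):=\limsup_{r\to0}F(x,r),\qquad \eps(x):=\limsup_{r\to0}|m(x,r)| .
\]

\begin{theorem}[FLIPD Soundness: General Case]\label{thm:main}
There is an absolute constant $c$ such that the following holds for every $D$ and every Borel probability measure $\mu$ on $\R^D$. For $\mu$-almost every $x$ with $\Lambda(x)<\infty$ and $\eps(x)<(\Lambda(x)+2)^{-c}$, the integer $d=\LID(x)$ satisfies
\begin{equation}\label{eq:main}
\limsup_{\delta\to-\infty}\Big|\frac{\partial}{\partial\delta}\log\varrho(x,\delta)-(d-D)\Big|\le2\sqrt d\,\eps(x)+(d+2)^c\eps(x)^2 .
\end{equation}
Moreover, $|F(x,r)-d|\le\frac14$ for all small $r$, and $\limsup_{r\to0}\beta_d(x,r)\le(d+2)^c\eps(x)$.
\end{theorem}
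\begin{proof}See Appendix~\ref{app:main}.\end{proof}

The integer arises as follows. The score is small both at $x$ and at nearby data points, and its derivative is $(C-I)/r$. Nearby data can therefore spread only along eigenvectors of $C$ whose eigenvalues are close to $1$. It follows that the number of such eigenvalues cannot increase on passing to a much smaller scale. This number is eventually constant, and it then accounts for nearly all of $\tr C$.

The next statement shows that \eqref{eq:main} misses almost no point of convergence. Its pointwise part contains the Gaussian limit theorems of \cite{kamkari,leung}.

\begin{corollary}\label{cor:iff}
For every $\mu$ and $\mu$-almost every $x$, the following are equivalent:
\begin{enumerate}
\item[(i)] $F(x,r)$ has a finite limit as $r\to0$;
\item[(ii)] $\Lambda(x)<\infty$ and $\eps(x)=0$;
\item[(iii)] $\mu$ is $d$-flat at $x$ for some $d$.
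\end{enumerate}
At every point where (iii) holds, so do (i) and (ii), and $\lim_{r\to0}F(x,r)=\LID(x)=d$.
\end{corollary}
\begin{proof}See Appendix~\ref{app:iff}.\end{proof}

The implication from (i) to (iii) is assembled from theorems of Karamata, Marstrand and Preiss, and we claim no novelty for it. Those theorems are not used in the proofs of Theorems~\ref{thm:finite} and~\ref{thm:main}.

\section{Examples}\label{sec:examples}

\paragraph{The leading term is sharp} The optimal coefficient of $\eps(x)$ in \eqref{eq:main} lies between $2\sqrt{d-2}$ and $2\sqrt d$. In particular, the linear dependence on $\eps$, the order $\sqrt d$, and the factor $2$ are all best possible.

\begin{proposition}\label{prop:sharp}
Let $d\ge3$, $0<\kappa<2\sqrt{d-2}$ and $\gamma>0$. There is a probability measure on $\R^d$ such that, at almost every $x$, we have $\LID(x)=d$, $\Lambda(x)\le d+\frac14$, $0<\eps(x)<\gamma$, and
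\[
\limsup_{r\to0}|F(x,r)-d|>\kappa\,\eps(x).
\]
\end{proposition}
\begin{proof}See Appendix~\ref{app:sharp}.\end{proof}

For these measures FLIPD diverges almost everywhere, so no limit theorem applies to them. For small $\gamma$, Theorem~\ref{thm:main} does apply, and it gives nearly the exact error.

\paragraph{A plateau cannot replace the score} In \cite{kamkari} the noise level is chosen by locating a knee, where the FLIPD curve levels off. One might hope to bound the error by the oscillation of this curve. No such bound is uniform in $D$. By a theorem of Talagrand \cite{talagrand}, for every $\alpha>1$ and $\gamma\in(0,1)$ there are $D$ and $\phi:\R\to\R^D$ with
\[
(1-\gamma)|a-b|^{1/\alpha}\le|\phi(a)-\phi(b)|\le(1+\gamma)|a-b|^{1/\alpha}\qquad(a,b\in\R).
\]
Let $\mu$ be the image under $\phi$ of the uniform law on $(0,1)$, and put $q=(\frac{1+\gamma}{1-\gamma})^{\alpha+2}$. Insert these bounds into the numerator and denominator of $F=\E|W|^2$, and use
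\[
\int_0^\infty v^{\alpha+1}e^{-v^2/2}\rd v=\alpha\int_0^\infty v^{\alpha-1}e^{-v^2/2}\rd v .
\]
This shows that, for every $x\in\phi((0,1))$, all limit points of $F(x,r)$ lie in $[\alpha/q,\alpha q]$. With $\alpha=3/2$ and $\gamma$ small, the curve is as level as we like and stays far from every integer. By Theorem~\ref{thm:main}, such a plateau forces $\eps(x)\ge4^{-c}$ almost everywhere, however large $D$ is.

\section{Conclusions, Limitations, and Future Work}

The score term of FLIPD bounds the error of the whole estimator, for arbitrary distributions and independently of the ambient dimension. Our results concern exact scores, as does \eqref{eq:old}. They do not cover a trained network that is not the score of any distribution. We have not optimized $c$ or the window in Theorem~\ref{thm:finite}, and both would need attention before numerical use. On manifolds as regular as those in \cite{seo}, the rate $\mathcal O(r^2)$ proved there is finer than ours, because smoothness cancels the first-order term. It would be useful to have a version of \eqref{eq:main} with averages over scales in place of upper limits.

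\appendix

\section{Proofs and Derivations}

In Appendices~\ref{app:moments}--\ref{app:finite} a number $\Lambda\ge0$ is fixed, and
\[
N:=\Lambda+2,\qquad \rho:=\frac1{100N},\qquad \theta:=\frac1{8N}.
\]
The letter $K$ denotes a power of $N$ with an absolute exponent, which may change from line to line. Since $N\ge2$, it absorbs absolute constants. The phrase ``$\eps$ is small'' means $\eps\le1/K$ for a suitable such $K$.

\subsection{Moment Bounds}\label{app:moments}

Call $(y',r')$ \emph{adjacent} to $(y,r)$ if $|y'-y|\le\rho r$ and $|r'/r-1|\le\rho$.

\begin{lemma}\label{lem:moments}
Suppose that $F(y,\cdot)\le\Lambda$ on $[r,2r]$. Let $Q$ be an orthogonal projection and put $\beta=\|QW\|_{y,r}$. Then:
\begin{enumerate}
\item[(a)] $\E_{y,r}|W|^q\le K$ for $0\le q\le20$;
\item[(b)] $\|QC(y',r')\|\le K\beta$ whenever $(y',r')$ is adjacent to $(y,r)$;
\item[(c)] $\big|Q\big[m(y+rz,r)-m(y,r)-(C(y,r)-I)z\big]\big|\le K\beta|z|^2$ whenever $|z|\le\rho$.
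\end{enumerate}
\end{lemma}

\begin{proof}
Write $\E=\E_{y,r}$, and keep $W=(X-y)/r$ throughout. By \eqref{eq:moments},
\[
\E e^{3|W|^2/8}=u(y,2r)/u(y,r)\le2^\Lambda .
\]
So $|W|>t$ has probability at most $2^\Lambda e^{-3t^2/8}$, which gives (a).

Let $(y',r')$ be adjacent to $(y,r)$, and put $z=(y'-y)/r$ and $a=(r/r')^2$. The density of $\pi_{y',r'}$ with respect to $\pi_{y,r}$ is $h=e^\Phi/\E e^\Phi$, where
\[
\Phi=a\,z\cdot W+\tfrac12(1-a)|W|^2,\qquad|\Phi|\le3\rho(1+|W|^2).
\]
Jensen's inequality gives $\E e^{4|\Phi|}\le e^{12\rho}2^{32\rho\Lambda}\le2$ and $\E e^\Phi\ge1/\E e^{-\Phi}\ge\frac12$. Hence $\E h^4\le32$. Write $\E'$ for expectation under $\pi_{y',r'}$. H\"older's inequality with exponents $2,4,4$ gives
\begin{equation}\label{eq:tilt}
\E'|W|^q\le K,\qquad \E'\big[|QW|\,|W|^q\big]\le K\beta\qquad(q=0,1,2).
\end{equation}
Since $C(y',r')=a\Cov'(W)$, this proves (b).

For (c), take $y'=y+trz$ and $r'=r$, with $t\in[0,1]$. The second derivative of $t\mapsto m(y+trz,r)$ is
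\[
\E'\big[(W-\E'W)\,(z\cdot(W-\E'W))^2\big].
\]
By \eqref{eq:tilt}, its image under $Q$ has norm at most $K\beta|z|^2$. Taylor's formula and \eqref{eq:moments} finish the proof.
\end{proof}

\subsection{A Small Score Flattens the Data}

Let $P_{y,r}$ be the spectral projection of $C(y,r)$ for the eigenvalues in $(1-\theta,1+\theta)$, and put
\[
n(y,r):=\operatorname{rank}P_{y,r},\qquad b(y,r):=\|(I-P_{y,r})W\|_{y,r}.
\]
In this subsection $G$ is a Borel set, $y\in G$, and $J$ is an interval of scales such that
\begin{equation}\label{eq:H}
|m|\le\eps\ \text{ and }\ F\le\Lambda\ \text{ on }G\times J,\qquad \pi_{y,\tau}(G^c)\le\eps^4\ \text{ for }\tau\in J .
\end{equation}
Suppose that $[r,2r]\subset J$. The projection $Q=I-P_{y,r}$ commutes with $C=C(y,r)$, and $|(C-I)Qz|\ge\theta|Qz|$. Lemma~\ref{lem:moments}(c) therefore gives
\begin{equation}\label{eq:pointwise}
|(I-P_{y,r})z|\le K\eps+K\,b(y,r)|z|^2\qquad\text{if }y+rz\in G\text{ and }|z|\le\rho .
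\end{equation}

\begin{lemma}\label{lem:stairs}
There are $\eta_0=N^{-c_1}$ and $\eps_0=N^{-c_2}$, with $c_1,c_2>0$ absolute, with the following property. Assume \eqref{eq:H} with $\eps\le\eps_0$. Let $\eta\in[\eta_0^2,\eta_0]$ and $[\eta r,2r]\subset J$, and put $k=n(y,r)$. Then
\[
\beta_k(y,\eta r)\le\theta\qquad\text{and}\qquad n(y,\eta r)\le k .
\]
If $n(y,\eta r)=k$, then also
\[
|F(y,\eta r)-k|\le\tfrac14\qquad\text{and}\qquad b(y,\eta r)\le K\eps+\eta^{1/2}b(y,r).
\]
\end{lemma}

\begin{proof}
Put $Q=I-P_{y,r}$ and $b=b(y,r)\le\sqrt\Lambda$. For now let $\eta\le\rho^2/(4(\Lambda+4))$ be arbitrary. Take $X\sim\pi_{y,\eta r}$, and write $z=(X-y)/r$, so that $W=z/\eta$. We bound the $L^2$ norm of $QW$ on three events.

On $\{X\in G,\ |z|\le\rho\}$, inequality \eqref{eq:pointwise} reads $|QW|\le K\eps/\eta+K\eta b|W|^2$. By Lemma~\ref{lem:moments}(a) at scale $\eta r$, this event contributes at most $K\eps/\eta+K\eta b$.

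The event $\{X\notin G\}$ contributes at most $(\E|W|^4)^{1/4}\pi_{y,\eta r}(G^c)^{1/4}\le K\eps$.

On $\{|z|>\rho\}$, the density of $\pi_{y,\eta r}$ with respect to $\pi_{y,r}$ is
\[
\frac{u(y,r)}{u(y,\eta r)}\,e^{-|z|^2(\eta^{-2}-1)/2}\le\eta^{-\Lambda}e^{-\rho^2/(4\eta^2)}\le\eta^4,
\]
where the last step uses $\log(1/\eta)\le1/\eta$. This event thus contributes at most $\eta^{-1}\eta^2b=\eta b$.

Altogether $\|QW\|_{y,\eta r}\le K\eps/\eta+K\eta b$, with $K$ independent of $\eta$. Choose $\eta_0\le\rho^2/(4(\Lambda+4))$ so that $K\eta_0^{1/2}\le1$ and $(\eta_0\Lambda)^{1/2}\le\theta/2$. Then choose $\eps_0$ so that $K\eps_0/\eta_0^2\le\theta/2$. For $\eta\in[\eta_0^2,\eta_0]$ we obtain, with a new $K$,
\begin{equation}\label{eq:decay}
\|QW\|_{y,\eta r}\le\min\{\theta,\ K\eps+\eta^{1/2}b\}.
\end{equation}
In particular $\beta_k(y,\eta r)\le\theta$.

Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $C(y,\eta r)$. Since $Q$ has rank $D-k$, Ky Fan's principle gives
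\[
\sum_{i>k}\lambda_i\le\tr\big(QC(y,\eta r)\big)\le\|QW\|_{y,\eta r}^2\le\theta^2<1-\theta .
\]
Hence $n(y,\eta r)\le k$. If equality holds, the eigenvalues in $(1-\theta,1+\theta)$ are exactly $\lambda_1,\dots,\lambda_k$. As $k\le\Lambda/(1-\theta)\le N$, we get
\[
|F(y,\eta r)-k|\le k\theta+\theta^2+\eps^2\le\tfrac14 .
\]
Finally, $b(y,\eta r)^2\le\sum_{i>k}\lambda_i+\eps^2\le\|QW\|_{y,\eta r}^2+\eps^2$, and \eqref{eq:decay} gives the last claim.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:finite}}\label{app:finite}

Take $\Lambda=d+\frac12$, so that every $K$ is at most an absolute power of $d+2$. Translate and rescale so that $x=0$ and $r=1$. We may assume that $\eps$ is small, since otherwise the claims follow from $|F-d|\le\frac12$ and $\beta_d\le\sqrt\Lambda$ (with $\beta_d:=0$ if $d>D$). In particular we assume $\eps\le\min(\eps_0,\eta_0/2)$. Condition \eqref{eq:H} holds with $J=[\eps^{d+3},\eps^{-4}]$ at every point $y$ of $G_0:=G\cap B(0,1/\eps)$. Call a pair in $G_0\times[\eps^3,\eps^{-1}]$ \emph{admissible}.

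\paragraph{Step 1: the data is close to $d$-planes} We claim that
\begin{equation}\label{eq:step1}
n(y,\tau)=d\quad\text{and}\quad b(y,\tau)\le K\eps\qquad\text{for admissible }(y,\tau).
\end{equation}
Let $y\in G_0$ and $\tau\in[\eps^3,\eps^{-4}/2]$. From $(1-\theta)n(y,\tau)\le d+\frac12$ we get $n(y,\tau)\le d$. Suppose that $n(y,\tau)\le d-1$. The scales $\eta_0^j\tau$ with $0\le j\le d$ lie in $J$. By Lemma~\ref{lem:stairs}, the $d+1$ integers $n(y,\eta_0^j\tau)$ are nonincreasing and lie in $\{0,\dots,d-1\}$. Two consecutive ones are therefore equal, and the lemma gives $F\le d-\frac34$ at the smaller of the two scales. This contradicts hypothesis (a), so $n(y,\tau)=d$.

Now let $\tau\le\eps^{-1}$, and let $j$ be minimal with $\eta_0^j\le\eps^2$. Then $\eta_0^{-j}\tau\le\eps^{-3}/\eta_0\le\eps^{-4}/2$. Applying the last inequality of Lemma~\ref{lem:stairs} $j$ times gives
\[
b(y,\tau)\le\frac{K\eps}{1-\eta_0^{1/2}}+\eta_0^{j/2}\sqrt\Lambda\le K\eps .
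\]
This proves \eqref{eq:step1}, and hence $\beta_d(0,1)\le K\eps$. If $d=0$, then $F(0,1)=b(0,1)^2\le K\eps^2$ and we are done. Assume from now on that $d\ge1$. Put $P=P_{0,1}$ and $Q=I-P$, and let $V$ be the range of $P$.

\paragraph{Step 2: the planes turn slowly} Let $(y',\tau')$ be adjacent to $(y,\tau)$, with both pairs admissible. The two projections have equal rank, and $C(y',\tau')\ge1-\theta$ on the range of $P_{y',\tau'}$. Therefore, by Lemma~\ref{lem:moments}(b) and \eqref{eq:step1},
\[
\|P_{y',\tau'}-P_{y,\tau}\|=\|(I-P_{y,\tau})P_{y',\tau'}\|\le2\|(I-P_{y,\tau})C(y',\tau')\|\le K\eps .
\]
Let $(y,\tau)$ be admissible with $|y|\le\eps^{-1/2}$, and put $T=(1+|y|)/\rho\le\eps^{-1}$. Pass from $(y,\tau)$ to $(y,T)$ by changing the scale, then to $(0,T)$ in one step, and then to $(0,1)$ by changing the scale. This takes at most $K(|\log\tau|+\log T)$ steps between adjacent admissible pairs. Hence
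\begin{equation}\label{eq:turn}
\|P_{y,\tau}-P\|+\|QW\|_{y,\tau}\le K\eps\big(|\log\tau|+\log(2+|y|)\big),
\end{equation}
where we also used $\|QW\|_{y,\tau}\le b(y,\tau)+\sqrt\Lambda\,\|P_{y,\tau}-P\|$.

Inequality \eqref{eq:pointwise} at $(0,T)$, with $z=y/T$, gives $|(I-P_{0,T})y|\le K\eps T$. Combining this with \eqref{eq:turn} at $(0,T)$ yields
\begin{equation}\label{eq:height}
|Qy|\le K\eps(1+|y|)^2\qquad\text{for }y\in G,\ |y|\le\eps^{-1/2}.
\end{equation}

\paragraph{Step 3: the data has no holes} We claim that for every $p\in V$ with $|p|\le\eps^{-1/4}$ there is $y\in G$ with
\begin{equation}\label{eq:holes}
|y|\le K|p|\qquad\text{and}\qquad|Py-p|\le\eps^2 .
\end{equation}

First let $(y,\tau)$ be admissible with $|y|\le\eps^{-1/2}$, and let $v\in V$ be a unit vector. Since $\eps$ is small, \eqref{eq:turn} gives $\|P_{y,\tau}-P\|\le K\eps\log(1/\eps)\le\frac14$. Under $\pi_{y,\tau}$, the variable $\xi=v\cdot W$ thus satisfies
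\[
\E\xi^2\ge(1-\theta)|P_{y,\tau}v|^2\ge\tfrac12,\qquad\E\xi^4\le K,\qquad|\E\xi|\le\eps .
\]
H\"older's inequality gives $\E|\xi|\ge1/K$, and so $\E\xi_+\ge1/K$ because $\eps$ is small. By the Paley--Zygmund inequality, $\xi\ge1/K$ with probability at least $1/K$. On the other hand, $|W|>K_1$ has probability at most $\Lambda/K_1^2$, and $X\notin G$ has probability at most $\eps^4$. So for a fixed, sufficiently large power $K_1$ of $N$, there is $y'\in G$ with
\begin{equation}\label{eq:move}
|y'-y|\le K_1\tau\qquad\text{and}\qquad v\cdot(y'-y)\ge\tau/K_1 .
\end{equation}

Now start from $y_0=0$, and put $a_j=|p-Py_j|$. As long as $a_j>\eps^2$, obtain $y_{j+1}$ from \eqref{eq:move} with $y=y_j$, $v=(p-Py_j)/a_j$ and $\tau=a_j/K_1^3$. Then
\[
a_{j+1}^2\le a_j^2-2a_j\tau/K_1+K_1^2\tau^2=(1-K_1^{-4})a_j^2,\qquad|y_{j+1}-y_j|\le a_j/K_1^2 .
\]
By induction, $|y_j|\le2K_1^2|p|\le\eps^{-1/2}$, and each scale used lies in $[\eps^2/K_1^3,|p|]\subset[\eps^3,\eps^{-1}]$. Every application of \eqref{eq:move} is therefore justified. The procedure stops after finitely many steps, at a point satisfying \eqref{eq:holes}.

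\paragraph{Step 4: the tangential score is small on $V$} From now on $\tau=2^{-1/2}$. Let $p$ and $y$ be as in \eqref{eq:holes}. By \eqref{eq:height},
\[
|Qy|\le K\eps(1+|p|)^2\le K\eps^{1/2},
\]
so $|p-y|\le\rho\tau$. Thus $(w,\tau)$ is adjacent to $(y,\tau)$ for every $w$ on the segment from $y$ to $p$. For $C=C(w,\tau)$, Lemma~\ref{lem:moments}(b) and \eqref{eq:turn} give $\|C\|\le K$ and $\|CQ\|=\|QC\|\le K\eps(1+|p|)$. Since $PQ=0$,
\[
|P(C-I)(p-y)|=|P(C-I)(p-Py)-PCQy|\le K\eps^2+\|CQ\|\,|Qy|\le K\eps^2(1+|p|)^3 .
\]
Integrating $\tau\nabla m=C-I$ along the segment and using $|m(y,\tau)|\le\eps$, we get
\begin{equation}\label{eq:tangential}
|Pm(p,\tau)|\le\eps+K\eps^2(1+|p|)^3\qquad\text{for }p\in V,\ |p|\le\eps^{-1/4}.
\end{equation}

\paragraph{Step 5: the identity of Section~\ref{sec:linear}} Let $\tilde X$ have law proportional to $e^{-|Qw|^2/2}\pi_{0,1}(\rd w)$. By \eqref{eq:step1}, the normalizing constant lies in $[1-K\eps^2,1]$. So the moments of $\tilde X$ up to order $20$ are at most $K$. Let $Z$ be an independent standard Gaussian on $V$, and put
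\[
Y=(P\tilde X+Z)/2,\qquad A=\E|P\tilde X|^2 .
\]
With respect to $\mu(\rd w)\,\rd p$ on $\R^D\times V$, the density of $(\tilde X,Y)$ is proportional to
\[
\exp\big(-\tfrac12|w|^2-\tfrac12|Qw|^2-2|p-\tfrac12Pw|^2\big)=\exp\big(-|w-p|^2-|p|^2\big).
\]
Hence the law of $\tilde X$ given $Y=p$ is exactly $\pi_{p,\tau}$. Consequently
\[
\E[Y\cdot(\tilde X-Y)\mid Y]=\tau\,Y\cdot Pm(Y,\tau),\qquad \E[Y\cdot(\tilde X-Y)]=\frac{A-d}4,\qquad\E|Y|^2=\frac{A+d}4 .
\]
The event $\{|Y|>\eps^{-1/4}\}$ contributes at most $\eps^2\,\E[|Y|^9|\tilde X-Y|]\le K\eps^2$ in absolute value to the middle expectation. On its complement we use \eqref{eq:tangential} and Cauchy--Schwarz. This gives
\[
|A-d|\le\eps\sqrt{2(A+d)}+K\eps^2 .
\]
In particular $|A-d|\le K\eps$. Since $\sqrt{2(A+d)}\le2\sqrt d+|A-d|$ for $d\ge1$, it follows that
\begin{equation}\label{eq:A}
|A-d|\le2\sqrt d\,\eps+K\eps^2 .
\end{equation}

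It remains to compare $A$ with $F(0,1)$. For $\tau'=1+\rho$ we have $u(0,\tau')\le(1+\rho)^\Lambda u(0,1)\le2u(0,1)$ and $|w|^2e^{-|w|^2/2}\le Ke^{-|w|^2/(2\tau'^2)}$. So by \eqref{eq:turn},
\[
\E_{0,1}\big[|X|^2|QX|^2\big]\le K\|QW\|_{0,\tau'}^2\le K\eps^2 .
\]
As $0\le1-e^{-t}\le t$ for $t\ge0$, this gives $\big|A-\E_{0,1}|PX|^2\big|\le K\eps^2$. Finally, $F(0,1)=\E_{0,1}|PX|^2+b(0,1)^2$. Thus $|F(0,1)-A|\le K\eps^2$, and \eqref{eq:A} proves the theorem. \qed

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

We first show that the condition on posterior mass holds automatically at small scales.

\begin{lemma}\label{lem:density}
Let $G$ be a Borel set with $F\le\Lambda$ on $G\times(0,r_0]$. For $\mu$-almost every $x\in G$ and every $L\ge1$,
\[
\lim_{r\to0}\ \sup\big\{\pi_{y,\tau}(G^c):\ y\in G\cap B(x,Lr),\ \tau\in[r/L,Lr]\big\}=0 .
\]
\end{lemma}

\begin{proof}
By the Besicovitch density theorem \cite[Corollary~2.14]{mattila}, almost every $x\in G$ has the following property. For each $\gamma>0$ there is $t_0>0$ such that $\mu(B(x,t)\setminus G)\le\gamma\mu(B(x,t))$ for $t\le t_0$. Integrating against $r^{-2}te^{-t^2/(2r^2)}\rd t$ gives
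\[
\pi_{x,r}(G^c)\le\gamma+e^{-t_0^2/(2r^2)}/u(x,r).
\]
Since $u(x,r)\ge(r/r_0)^\Lambda u(x,r_0)$, it follows that $\pi_{x,r}(G^c)\to0$.

Put $R=Lr\le r_0/2$, and let $y,\tau$ be as in the statement. We have $|w-y|^2\ge\frac12|w-x|^2-R^2$, and the same with $x$ and $y$ exchanged. Therefore
\[
e^{-|w-y|^2/(2\tau^2)}\le e^{1/2}e^{-|w-x|^2/(4R^2)},\qquad u(x,\sqrt2R)\le e^{1/4}u(y,2R)\le e^{1/4}(2L^2)^\Lambda u(y,\tau).
\]
Hence $\pi_{y,\tau}(G^c)\le e\,(2L^2)^\Lambda\,\pi_{x,\sqrt2R}(G^c)$, which tends to $0$.
\end{proof}

For positive rationals $\eps,\Lambda,r_0$ and integers $d\ge0$, consider the closed sets
\begin{align*}
G(\eps,\Lambda,r_0)&=\{y:\ |m(y,r)|\le\eps\text{ and }F(y,r)\le\Lambda\text{ for all }r\le r_0\},\\
G'(\eps,d,r_0)&=\{y:\ |m(y,r)|\le\eps\text{ and }|F(y,r)-d|\le\tfrac12\text{ for all }r\le r_0\}.
\end{align*}
There are countably many of them. Discard the null set of Lemma~\ref{lem:density} for each, and let $x$ be a remaining point with $\Lambda(x)<\infty$ and $\eps(x)<(\Lambda(x)+2)^{-c_2}$.

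Choose rationals $\Lambda>\Lambda(x)$ and $\eps>\eps(x)$ with $\eps\le(\Lambda+2)^{-c_2}$. Then $x\in G(\eps,\Lambda,r_0)$ for some $r_0$. By Lemma~\ref{lem:density}, condition \eqref{eq:H} holds for this set at $y=x$, with $J=(0,2r_1]$ for some $r_1>0$. Every number in $(0,\eta_0]$ is a product of numbers in $[\eta_0^2,\eta_0]$. Lemma~\ref{lem:stairs} therefore gives
\[
n(x,r')\le n(x,r)\qquad\text{whenever }r\le r_1\text{ and }r'\le\eta_0r .
\]
Thus $\limsup_{r\to0}n(x,r)\le\liminf_{r\to0}n(x,r)$, and $n(x,r)$ equals a constant $d$ for all small $r$.

The same lemma now gives $|F(x,r)-d|\le\frac14$ and $\beta_d(x,r)\le\theta<\frac12$ for all small $r$. For $k<d$, the number $\beta_k(x,r)^2$ is at least the $d$th largest eigenvalue of $C(x,r)$, which exceeds $1-\theta$. Hence $d=\LID(x)$.

Finally, let $\eps$ be any rational in $(\eps(x),1)$. Then $x\in G'(\eps,d,r_0)$ for some $r_0$. By Lemma~\ref{lem:density} with $L=\eps^{-d-4}$, this set satisfies the hypotheses of Theorem~\ref{thm:finite} at $(x,r)$ for all small $r$. Apply that theorem, let $r\to0$, and then let $\eps\downarrow\eps(x)$. By \eqref{eq:flipd}, this proves Theorem~\ref{thm:main}, with $c$ the larger of $c_2$ and the constant of Theorem~\ref{thm:finite}. \qed

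\subsection{Proof of Corollary~\ref{cor:iff}}\label{app:iff}

\begin{lemma}\label{lem:blowup}
Let $x\in\supp\mu$ and $M<\infty$. Suppose that every sequence $r_j\to0$ has a subsequence along which $\mu_{x,r_j}$ converges vaguely to some $\nu$ with $\nu(B(0,2))\le M$. Along any such subsequence, the first two moments of $W$ under $\pi_{x,r_j}$ converge to those of the probability measure proportional to $e^{-|w|^2/2}\nu(\rd w)$.
\end{lemma}

\begin{proof}
The hypothesis gives $\limsup_{r\to0}\mu(B(x,2r))/\mu(B(x,r))\le M$. Since $\mu$ is finite and $x\in\supp\mu$, this ratio is bounded over all $r>0$. So $\mu_{x,r}(B(0,R))$ grows at most polynomially in $R$, uniformly in $r$. Vague convergence therefore extends to polynomials times $e^{-|w|^2/2}$. Also $\nu(B(0,1))\ge1$, so $\nu\ne0$.
\end{proof}

Suppose that $\mu$ is $d$-flat at $x$. By Lemma~\ref{lem:blowup}, every subsequential limit of the first two moments of $W$ is that of a standard Gaussian on a $d$-plane. Hence $m\to0$, $F\to d$ and $\beta_k^2\to\max(d-k,0)$. This proves the last sentence of the corollary. Theorem~\ref{thm:main} shows that (ii) implies (i) almost everywhere.

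It remains to show that (i) implies (iii) almost everywhere. A \emph{tangent measure} of $\mu$ at $x$ is a nonzero vague limit of measures $a_j\mu(x+r_j\,\cdot)$ with $a_j>0$ and $r_j\to0$. A measure $\nu$ is \emph{$\alpha$-uniform} if, for some $a>0$, we have $\nu(B(y,t))=at^\alpha$ for all $y\in\supp\nu$ and $t>0$. It is \emph{flat} if it is a multiple of Lebesgue measure on a plane. We use three published facts, combined as in \cite{tt}.
\begin{enumerate}
\item[(T1)] For $\mu$-almost every $x$, if $\nu$ is a tangent measure at $x$ and $y\in\supp\nu$, then $\nu(y+\cdot)$ and all tangent measures of $\nu$ at $y$ are tangent measures of $\mu$ at $x$ \cite[Theorem~14.16]{mattila}.
\item[(T2)] If $\nu$ is a nonzero $\alpha$-uniform measure with $\alpha>0$, then $\alpha$ is an integer and $\nu$ has a flat tangent measure at some point of its support \cite{marstrand,preiss}.
\item[(T3)] If all tangent measures of $\mu$ at $x$ are $d$-uniform and one of them is flat, then all of them are flat \cite{preiss}.
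\end{enumerate}
Let $x\in\supp\mu$ satisfy (T1), and suppose that $F(x,r)\to\alpha$. By \eqref{eq:moments}, $u(x,tr)/u(x,r)\to t^\alpha$ for each $t>0$. Now $u(x,r)$ is the Laplace--Stieltjes transform of $v\mapsto\mu(B(x,\sqrt v))$ at $1/(2r^2)$. Karamata's Tauberian theorem \cite[Section~1.7]{bgt} states that such a transform is regularly varying at infinity with index $-\alpha/2$ exactly when the function is regularly varying at zero with index $\alpha/2$. Hence
\[
\mu(B(x,tr))/\mu(B(x,r))\to t^\alpha\qquad(t>0).
\]
So every sequence $\mu_{x,r_j}$ with $r_j\to0$ has a subsequence converging to a tangent measure. Moreover, every tangent measure $\nu$ satisfies $\nu(B(0,t))=at^\alpha$ for some $a>0$.

If $\alpha=0$, then $\nu$ is a point mass at $0$, and $\mu$ is $0$-flat at $x$. Otherwise, (T1) gives $\nu(B(y,t))=a(y)t^\alpha$ for each $y\in\supp\nu$, and letting $t\to\infty$ shows that $a(y)=a$. Thus all tangent measures are $\alpha$-uniform. By (T2) and (T1), $\alpha$ is an integer and one of them is flat. By (T3) all of them are flat, which is (iii). \qed

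\subsection{Proof of Proposition~\ref{prop:sharp}}\label{app:sharp}

We build a periodic density with the required ratio and then repeat it at infinitely many scales. For a bounded function $h$ on $\R^d$, let $h_r$ denote its convolution with $\mathcal N(0,r^2I)$.

\paragraph{A periodic density} For $T>1$, consider the truncated logarithm
\[
g(y)=-\int_{1/T}^Te^{-t|y|^2/2}\,\frac{\rd t}{2t}.
\]
Convolution turns the exponential into $(1+tr^2)^{-d/2}\exp\big(-\frac{t|y|^2}{2(1+tr^2)}\big)$. With $z=y/r$, the substitution $v=tr^2/(1+tr^2)$ gives
\[
r|\nabla g_r(y)|\le\frac{|z|}2\int_0^1(1-v)^{d/2-1}e^{-v|z|^2/2}\rd v\le\frac{|z|}{d-2+|z|^2}\le\frac1{2\sqrt{d-2}} .
\]
On the other hand,
\[
\Delta g_1(0)=\frac d2\int_{1/T}^T(1+t)^{-d/2-1}\rd t\to1\qquad(T\to\infty).
\]
Fix $T$ with $\Delta g_1(0)>\kappa/(2\sqrt{d-2})$, and let $h=\sum_{k\in\Z^d}g(\cdot+Lk)$.

The function $-g_r$ is a mixture of Gaussian densities with standard deviations $\omega\ge r$, and its total weight is finite and independent of $r$. For $y\in[-L/2,L/2]^d$ we have $|y+Lk|\ge L|k|/2$. So the terms with $k\ne0$ contribute to $r|\nabla h_r(y)|$ and to $r^2|\Delta h_r(y)|$ at most a constant times
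\[
\sup_{\omega>0}\ \sum_{k\ne0}\omega^{-d}e^{-L^2|k|^2/(16\omega^2)}=\mathcal O(L^{-d}).
\]
Take $L$ large, and rescale so that the period is $1$. We obtain a smooth $\Z^d$-periodic function $h$ and a scale $r_*$ with
\[
r_*^2\,\Delta h_{r_*}(0)>\kappa\sup_{y,r}r|\nabla h_r(y)| .
\]

Let $f=1+ah$ with $a>0$ small. For the measure $f(y)\rd y$, the quantities in \eqref{eq:moments} are
\[
m_f=r\nabla f_r/f_r,\qquad F_f=d+r^2\Delta f_r/f_r .
\]
Here $f_r=1+\mathcal O(a)$ and $r^2\Delta f_r=\mathcal O(a)$, uniformly in $y$ and $r$. So for small $a$,
\begin{equation}\label{eq:periodic}
\eps_*:=\sup|m_f|<\gamma,\qquad\sup|F_f-d|\le\tfrac14,\qquad F_f(0,r_*)-d>\kappa\eps_* .
\end{equation}
We may also assume $\eps_*<(d+3)^{-c}$, with $c$ as in Theorem~\ref{thm:main}.

\paragraph{Repeating it across scales} Put $\ell_0=1$ and $\ell_j=2^{-j}\ell_{j-1}$. Let $\xi_j\in\{0,\dots,2^j-1\}^d$ be independent, with $\mathbb P(\xi_j=k)$ proportional to $f(2^{-j}k)$. Let $\mu$ be the law of $\sum_{j\ge1}\ell_j\xi_j$. Call the cubes of the grid $\ell_j\Z^d$ in $[0,1]^d$ \emph{level-$j$ cubes}. Their boundaries are $\mu$-null. By periodicity, the mass of a level-$j$ cube is a constant depending on $j$ times
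\begin{equation}\label{eq:mass}
\prod_{i\le j}f(z_i/\ell_{i-1}),
\end{equation}
where $z_i$ is the lower corner of the level-$i$ cube containing it.

Fix $x\in[0,1]^d$ on no cube boundary, and let $r_n\to0$. Passing to a subsequence, we can choose $j=j_n\to\infty$ such that
\[
r_n/\ell_j\to\infty,\qquad r_n/\ell_{j-1}\to t\in[0,\infty),\qquad x/\ell_{j-1}\to y_0\pmod{\Z^d}.
\]
Consider two level-$j$ cubes within distance $\mathcal O(r_n)$ of $x$. For $i<j$ their corners $z_i$ differ by $\mathcal O(\ell_i)$, so the logarithms of their $i$th factors in \eqref{eq:mass} differ by $\mathcal O(2^{-i})$. For each fixed $i$, these factors coincide once $n$ is large. The product over $i<j$ is therefore the same for all such cubes, up to a factor $1+o(1)$. Since $\ell_j=o(r_n)$, it follows that $\mu_{x,r_n}$ converges vaguely to a multiple of $f(y_0+tw)\rd w$.

As $f$ is bounded above and below, Lemma~\ref{lem:blowup} applies. The pair $(m,F)(x,r_n)$ converges to $(m_f,F_f)(y_0,t)$ if $t>0$, and to $(0,d)$ if $t=0$. Hence $\eps(x)\le\eps_*$ and $\limsup_{r\to0}|F(x,r)-d|\le\frac14$. By Theorem~\ref{thm:main}, $\LID(x)=d$ almost everywhere.

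By the second Borel--Cantelli lemma, $2^{-j}\xi_j\to0$ along a subsequence almost surely. Along this subsequence $x/\ell_{j-1}\to0\pmod{\Z^d}$. Taking $r=r_*\ell_{j-1}$ and using \eqref{eq:periodic}, we get
\[
\limsup_{r\to0}|F(x,r)-d|\ge F_f(0,r_*)-d>\kappa\eps_*\ge\kappa\,\eps(x)
\]
for almost every $x$. The left side is positive, so \eqref{eq:main} also shows that $\eps(x)>0$ almost everywhere. \qed

\end{document}
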